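\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\OPT}{\textnormal{OPT}}
\newcommand{\val}{\textnormal{val}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}

\title{Tight Approximation Thresholds under ETH for\\ Multiple-Choice Multiple Knapsack with Bundles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairstein, Kulik and Shachnai gave a polynomial-time approximation scheme (PTAS) for maximizing a linear profit under a fixed number $d$ of multiple knapsack constraints, together with a matroid, matroid intersection or matching constraint. This covers Multiple-Choice Multiple Knapsack, where one option is picked from each class and every option is a single item. We determine how much is lost when an option may be a \emph{bundle} of items. Under the randomized Exponential Time Hypothesis (ETH), the best ratio achievable in randomized polynomial time is $5/6$ for $d=1$ and $2/3$ for every fixed $d\geq 2$, up to an arbitrarily small constant.

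The hardness comes from the variety of bin capacities. The problem has a PTAS for any fixed number of distinct capacities, and an approximation scheme running in time $n^{O(\log m)}$ for $m$ arbitrary bins and input size $n$. This exponent is optimal under Gap-ETH. Under ETH we also rule out a PTAS when the items are intervals and the selected ones must be disjoint.
\end{abstract}

\section{Introduction}

Knapsack problems often come with side conditions on which items may be selected together. Much is known about such conditions when there is one knapsack. In many applications, however, the items have to be packed into many bins of different capacities. This requirement is called a \emph{multiple knapsack constraint} (MKC).

Fairstein, Kulik and Shachnai~\cite{FKS21} showed that in a wide range of settings an MKC allows the same approximation ratio as a single knapsack. For linear profits they obtained a PTAS for any fixed number of MKCs combined with a matroid, a matroid intersection or a matching. Their leading application is Multiple-Choice Multiple Knapsack. They also point out that the classical approach, guessing the pivots of a linear grouping, needs $n^{\Theta(\log m)}$ guesses for $m$ arbitrary bins. Their \emph{fractional grouping} technique avoids these guesses.

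We ask how far their list of side conditions can be extended. It is natural to hope for a PTAS whenever the side condition has a PTAS with any fixed number of ordinary knapsack constraints, or at least whenever it is handled by a simple dynamic program.

We show that this fails for a slight extension of Multiple-Choice Multiple Knapsack. Suppose that an application can run in one of several modes, and that each mode offers several jobs to be placed on servers. If every mode offers one job, the PTAS of~\cite{FKS21} applies. With several jobs per mode, and under standard hypotheses, an approximation scheme needs the full $n^{\Theta(\log m)}$ time of the classical approach. We also find the exact ratio that remains achievable in polynomial time.

\subsection{Problem Definition}

An MKC $(w,B,W)$ over a set $I$ of items consists of weights $w:I\to\mathbb{Q}_{\geq0}$, a non-empty set $B$ of bins and capacities $W:B\to\mathbb{Q}_{\geq0}$. A set of items is \emph{feasible} for the MKC if it can be distributed among the bins without exceeding any capacity. An instance of \emph{modular $d$-MKCP} consists of profits $p:I\to\mathbb{Q}_{\geq0}$, $d$ MKCs over $I$, and an additional constraint $\II\subseteq 2^I$. A solution is a set $S\in\II$ with a packing of $S$ for each MKC. The goal is to maximize $p(S)=\sum_{i\in S}p(i)$. We study two additional constraints.
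\begin{itemize}
\item In a \emph{bundle constraint}, $I$ is partitioned into \emph{classes} and each class is partitioned into \emph{bundles}. A set is in $\II$ if it meets at most one bundle of each class. It need not contain the whole bundle.
\item In an \emph{interval constraint}, each item is an interval on the line. A set is in $\II$ if its intervals are pairwise disjoint.
\end{itemize}
Multiple-Choice Multiple Knapsack is the case of $d=1$ and bundles of size one.

We write $n$ for the input size, with the bins listed one by one. Let $m$ be the largest number of bins in an MKC (or $2$, if that is larger), and $q$ the largest number of distinct capacities in an MKC. The ratio of a randomized algorithm refers to its expected profit. ETH~\cite{IPZ01} excludes $2^{o(s)}$-time algorithms for 3-SAT formulas with $s$ variables and clauses. Gap-ETH does the same for distinguishing satisfiable formulas from those in which every assignment violates a certain constant fraction of the clauses. We take both hypotheses in their randomized forms.

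\subsection{Our Results}

Let $\rho_1=5/6$, and let $\rho_d=2/3$ for $d\geq2$. The following is our main result (see also Table~\ref{tab}).

\begin{thm}\label{thm:main}
Fix $d\geq1$ and $\eps>0$, and consider modular $d$-MKCP with a bundle constraint.
\begin{enumerate}
\item There is a randomized polynomial-time $(\rho_d-\eps)$-approximation.
\item Under ETH there is no polynomial-time $(\rho_d+\eps)$-approximation. More precisely, for any $0<\zeta<1/2$ there is no $(5/6+\eps)$-approximation running in time $n^{O((\log n)^{1-\zeta})}$, and for $d\geq2$ there is no $(2/3+\eps)$-approximation running in time $n^{O((\log n)^{1/2-\zeta})}$.
\end{enumerate}
\end{thm}

Both thresholds disappear in quasi-polynomial time, and also when $q$ is fixed.

\begin{thm}\label{thm:qptas}
Fix $d\geq1$ and $\eps>0$.
\begin{enumerate}
\item Modular $d$-MKCP with a bundle or an interval constraint has a randomized $(1-\eps)$-approximation running in time $n^{O(\min\{q,\log m\})}$.
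\item Under Gap-ETH, modular $d$-MKCP with a bundle constraint has no $(5/6+\eps)$-approximation running in time $g(m)\cdot n^{o(\log m)}$, for any function $g$.
\end{enumerate}
\end{thm}

An interval constraint is described by a totally unimodular system of linear inequalities. Still, it cannot be added to the list of~\cite{FKS21}.

\begin{thm}\label{thm:interval}
Under ETH there is $\eps_0>0$ such that, for any $0<\zeta<1$, modular $1$-MKCP with an interval constraint has no $(1-\eps_0)$-approximation running in time $n^{O((\log m)^{1-\zeta})}$. In particular, it has no PTAS.
\end{thm}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Additional constraint & Polynomial time, & Polynomial time, & Time $n^{O(\log m)}$,\\
 & fixed $q$ & any $q$ & any $q$\\
\hline\hline
Two matroids or a matching \cite{FKS21} & $1-\eps$ & $1-\eps$ & $1-\eps$\\ \hline
Bundles, $d=1$ & $1-\eps$ & $5/6-\eps$, tight & $1-\eps$\\ \hline
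Bundles, $d\geq2$ & $1-\eps$ & $2/3-\eps$, tight & $1-\eps$\\ \hline
Intervals & $1-\eps$ & no PTAS & $1-\eps$\\ \hline
\end{tabular}
\caption{Ratios for modular $d$-MKCP with fixed $d$. The negative entries assume ETH.}
\label{tab}
\end{table}

All our lower bounds hold when the numbers are integers written in unary. Two questions remain open. We do not determine the polynomial-time threshold for intervals. For $d\geq2$ and ratios in $(2/3,5/6]$, the exponent of the running time is only placed between roughly $\sqrt{\log n}$ and $\log n$.

\subsection{Related Work}

Chekuri and Khanna~\cite{CK05} gave a PTAS for Multiple Knapsack and excluded a fully polynomial scheme (FPTAS). Jansen~\cite{Ja10} gave an efficient scheme (EPTAS). With two knapsack constraints there is no EPTAS unless $\textnormal{W}[1]=\textnormal{FPT}$~\cite{KS10}. To our knowledge, the earlier lower bounds that apply to our problems are all of this kind: they limit the efficiency of a PTAS, but do not exclude one. Work following~\cite{FKS21} includes EPTASs for a matroid with one budget~\cite{DKS22} and for Multiple Knapsack with cardinality constraints~\cite{DKS23}.

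Bundle and interval constraints are independent set constraints in cographs and interval graphs, respectively. With one knapsack, both have an FPTAS~\cite{GR19,PS09}. For bipartite and perfect graphs, Doron-Arad and Shachnai~\cite{DS23} proved a conditionally tight ratio of $1/2$ already for one knapsack, so their bound does not separate an MKC from a knapsack. Grouped items have also been studied under the rule that a group is packed entirely or not at all~\cite{CZ18}. That constraint is not closed under taking subsets, while ours are.

Quasi-polynomial approximation schemes with nearly matching ETH lower bounds are known for free games~\cite{AIM14} and for the best approximate Nash equilibrium~\cite{BKW15}. Like those works, we merge about $\sqrt s$ variables of a formula into one. We start from the hardness results of~\cite{BMV24,GLRSW24,Ma20}. Testing equality by two opposite inequalities on weights is a standard device, used for example in~\cite{KS10}.

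Our algorithms use linear grouping~\cite{FL81}, the leveling of bins from~\cite{FKNRS20}, and both fractional grouping and the PTAS of~\cite{FKS21}. The recursion in Section~\ref{sec:profile} is modeled on the recursive greedy algorithm of Chekuri and P\'al~\cite{CP05}. The averaging argument there follows Blackwell~\cite{Bl56}.

\subsection{Technical Overview}

Items of weights $\frac12+a$ and $\frac12-b$ share a unit bin exactly when $a\leq b$. Give them profits $2$ and $1$. If one bundle supplies many copies of the first item and another supplies many copies of the second, a block of identical bins earns $3$ per bin when $a\leq b$, and at most $2$ per bin otherwise. Thus a block compares two $(\log n)$-bit numbers with a constant gap. An MKC has room for $\Theta(\log m)$ blocks that barely interact. It can therefore check a witness of about $\log m\cdot\log n$ bits, which leads to quasi-polynomial hardness. With two MKCs, the same items test both $a\leq b$ and $a\geq b$, giving the gap $2/3$. With one MKC the two tests need separate blocks, and one of them always succeeds, giving $(3+2)/6$.

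In polynomial time we can guess only a constant number of bits per block. We call this coarse description of a solution its \emph{profile}. Finding bundles with a given profile is a multiple-choice vector sum problem in dimension $D=O(\log m)$. Rounding errors accumulate in the usual dynamic program, which therefore needs more than a constant number of bits per coordinate. We solve the problem approximately in time $2^{O(D)}n^{O(1)}$ by a recursion on the squared Euclidean distance.

A selection with the right profile overfills bins only slightly. Evicting one item per bin and packing the evicted items in pairs gives the ratio $2/3$. For $d=1$ we also arrange that the $r$ parts of a bin are drawn independently, from the marginals of a distribution on tuples that fit. They then fit with probability at least $1/r$, and a failure costs a $1/(r+1)$ fraction of the profit. The loss $\frac{r-1}{r(r+1)}$ is at most $1/6$.

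\medskip\noindent{\bf Organization.}
Section~\ref{sec:hard} proves the lower bounds for bundles. Section~\ref{sec:blocks} simplifies the MKCs and gives the approximation scheme. Section~\ref{sec:profile} shows how to match a profile, and Section~\ref{sec:alg} gives the polynomial-time algorithms. Theorem~\ref{thm:interval} is proved in Appendix~\ref{app:interval}.

\section{Hardness of Approximation}\label{sec:hard}

We reduce from the following form of Label Cover. We write $[A]=\{1,\dots,A\}$.

\begin{definition}
A \emph{game} $\Gamma$ consists of a bipartite multigraph $(U,V,E)$, a non-empty label set $\Sigma_u$ for each vertex $u$, and maps $\varphi_e:\Sigma_u\to[A]$ and $\psi_e:\Sigma_v\to[A]$ for each edge $e=(u,v)$. A labeling $\sigma$ \emph{satisfies} $e$ if $\varphi_e(\sigma_u)=\psi_e(\sigma_v)$, and $\val(\Gamma)$ is the largest fraction of edges satisfied by a labeling.

The edges are partitioned into \emph{bunches} $E_1,\dots,E_\ell$. All edges of $E_j$ have the same endpoint $v_j\in V$ and the same map $\psi_e=\psi_j$. The game is \emph{rigid} if the edges of each bunch also share their endpoint in $U$ and their map $\varphi_e$. The size of the game is $|\Gamma|=|E|+A+\sum_{u\in U\cup V}|\Sigma_u|$.
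\end{definition}

The next lemma is derived from~\cite{BMV24,Ma20} in Appendix~\ref{app:games}.

\begin{lemma}\label{lem:games}
Fix $\eta>0$.
\begin{enumerate}
\item A 3-SAT formula of size $s$ can be converted in time $2^{s^{1/2+o(1)}}$ into a game with at most $s^{1/2+o(1)}$ bunches. Its value is $1$ if the formula is satisfiable, and at most $\eta$ otherwise.
\item The same holds with a rigid game, if both exponents $1/2$ are replaced by $2/3$.
\item Under Gap-ETH, for no function $g$ can value $1$ be distinguished from value at most $\eta$ in time $g(k)|\Gamma|^{o(k)}$ on games with at most $k$ bunches and $k^{O(1)}$ edges.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:reduction}
Fix $0<\eta<1$, and let $\Gamma$ be a game with $\ell$ bunches. In time $2^{O(\ell)}|\Gamma|^{O(1)}$ we can construct the following instances, with a bundle constraint and $m\leq 2^{O(\ell)}|E|$.
\begin{enumerate}
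\item A modular $1$-MKCP instance with $\OPT\geq6|E|$ if $\val(\Gamma)=1$, and $\OPT\leq(5+2\eta)|E|$ if $\val(\Gamma)\leq\eta$.
\item If $\Gamma$ is rigid, a modular $2$-MKCP instance with $\OPT\geq3|E|$ if $\val(\Gamma)=1$, and $\OPT\leq(2+2\eta)|E|$ if $\val(\Gamma)\leq\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both instances come from one basic construction. Let $K=\lceil24/\eta\rceil$. For each bunch $E_j$ there are $|E_j|K^j$ bins of \emph{level} $j$, each of capacity $3^{-j}$. An item of level $j$ is \emph{big} or \emph{small}, and has a \emph{tag} $a\in[A]$:
\[
\begin{array}{lll}
\text{big:}&\text{weight }3^{-j}\left(\frac12+\frac{a}{8A}\right),&\text{profit }2K^{-j};\\[3pt]
\text{small:}&\text{weight }3^{-j}\left(\frac12-\frac{a}{8A}\right),&\text{profit }K^{-j}.
\end{array}
\]
There is a class for each vertex and a bundle for each of its labels. For $v\in V$, the bundle of $\sigma_v$ contains $|E_j|K^j$ big items of level $j$ with tag $\psi_j(\sigma_v)$, for each $j$ with $v_j=v$. For $u\in U$, the bundle of $\sigma_u$ contains $K^j$ small items of level $j$ with tag $\varphi_e(\sigma_u)$, for each $j$ and each $e\in E_j$ incident to $u$. A solution defines a labeling $\sigma$, where unused classes get arbitrary labels.

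An item of level $j$ weighs more than $3^{-j-1}$, so it fits only in bins of level at most $j$. Call it \emph{misplaced} if it is packed in a bin of level less than $j$. Its ratio of profit to weight is at most $4(3/K)^j$. Hence the misplaced items in a bin of level $j$ have profit at most $3^{-j}\cdot4(3/K)^{j+1}=12K^{-j-1}$. Summing over the bins,
\begin{equation}\label{eq:misplaced}
p(\text{misplaced items})\leq 12|E|/K .
\end{equation}
A bin of level $j$ holds at most two items of level $j$, and at most one big one. Call the bin \emph{full} if it holds a big and a small item of level $j$. Two such items, with tags $a$ and $b$ respectively, fit together if and only if $a\leq b$. The items of level $j$ have profit $3K^{-j}$ in a full bin, and at most $2K^{-j}$ in any other bin of level $j$. If $\val(\Gamma)=1$, the bundles of a satisfying labeling make every bin full.

\emph{One MKC.} Add to $\Gamma$ a mirror copy of every bunch, in which both maps are composed with $a\mapsto A+1-a$. Apply the construction to the resulting game, which has $2|E|$ edges. If $\val(\Gamma)=1$, we get profit $6|E|$. Now suppose $\val(\Gamma)\leq\eta$ and consider any solution. The number of full bins of level $j$ is at most $K^j$ times the number of edges $e=(u,v)$ in the $j$-th bunch with $\psi_e(\sigma_v)\leq\varphi_e(\sigma_u)$. This inequality holds for both an edge and its mirror copy only if the edge is satisfied. By~\eqref{eq:misplaced}, the profit is at most
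\[
4|E|+(1+\eta)|E|+24|E|/K\leq(5+2\eta)|E|.
\]

\emph{Two MKCs.} Apply the construction to $\Gamma$. Add a second MKC with the same bins, in which each weight is computed from $A+1-a$ instead of the tag $a$. If $\val(\Gamma)=1$, we get profit $3|E|$. Now suppose $\val(\Gamma)\leq\eta$. Remove from a solution the items that are misplaced in either MKC, at a loss of at most $24|E|/K$. By rigidity, the selected big items of level $j$ share a tag $a$, and the small ones share a tag $b$. If the edges of $E_j$ are not satisfied, then $a\neq b$, and one of the two MKCs has no full bin of level $j$. The remaining items of level $j$ then have profit at most $2|E_j|$. In any case they have profit at most $3|E_j|$. The total is at most $(2+\eta+24/K)|E|$.

After scaling, all numbers are integers bounded by $2^{O(\ell)}A$, so they can be written in unary.
\end{proof}

\begin{proof}[Proof of part 2 of Theorems~\ref{thm:main} and~\ref{thm:qptas}]
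Duplicating an MKC does not change an instance, so it suffices to treat $d=1$ for the ratio $5/6$ and $d=2$ for the ratio $2/3$. Take $\eta=\eps/2$. A constant number of runs of the assumed algorithm distinguishes the two cases of Lemma~\ref{lem:reduction} with probability at least $2/3$.

Part~1 of Lemma~\ref{lem:games} gives $\log n\leq s^{1/2+o(1)}$, so $n^{O((\log n)^{1-\zeta})}=2^{o(s)}$. Part~2 gives $\log n\leq s^{2/3+o(1)}$, so $n^{O((\log n)^{1/2-\zeta})}=2^{o(s)}$. Both contradict ETH. Part~3 gives $m\leq2^{O(k)}$ and $n\leq2^{O(k)}|\Gamma|^{O(1)}$. Thus $g(m)n^{o(\log m)}\leq g'(k)|\Gamma|^{o(k)}$ for some function $g'$, contradicting Gap-ETH.
\end{proof}

\section{Large Blocks}\label{sec:blocks}

We now turn to algorithms. Fix a small $\mu\leq1/10$ such that $1/\mu$ is an even integer, and an integer $L\geq2/\mu$ that is sufficiently large in terms of $\mu$. The constant in $O(\mu)$ depends only on $d$. Other hidden constants may also depend on $\mu$. A \emph{block} is a set of bins of equal capacity. The next two lemmas adapt arguments of~\cite{FKNRS20,FKS21}, and are proved in Appendix~\ref{app:blocks}.

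\begin{lemma}\label{lem:frames}
Given an MKC $\mathcal K$ of the instance, we can compute in polynomial time a family of MKCs over $I$, called \emph{frames}, with the following properties.
\begin{enumerate}
\item The bins of a frame are partitioned into $O(\min\{q,\log m\})$ blocks of at least $L$ bins each.
\item A set that is feasible for a frame is feasible for $\mathcal K$.
\item Any set $S$ feasible for $\mathcal K$ has a subset of profit at least $(1-2\mu)p(S)$ that is feasible for some frame.
\end{enumerate}
\end{lemma}

Consider a block of a frame with capacity $W$. From now on, weights are those of the frame. An item $i$ is \emph{light} for the block if $w(i)\leq\mu W$, and \emph{heavy} if $\mu W<w(i)\leq W$. A \emph{configuration} is a multiset of heavy items of total weight at most $W$. It has fewer than $1/\mu$ elements.

\begin{definition}
A vector $y\in\mathbb{R}_{\geq0}^I$, supported on the light and heavy items of a block, \emph{fits $\beta$ bins} of the block if
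\begin{enumerate}
\item $\sum_iw(i)y_i\leq\beta W$, and
\item some non-negative combination of configurations, with coefficients summing to at most $\beta$, contains each heavy item $i$ at least $y_i$ times.
\end{enumerate}
A vector $x\in[0,1]^I$ has \emph{load at most $\rho$} in a frame if $x\leq\sum_jy^j$, where $y^j$ fits $\rho M_j$ bins of block $j$ and $M_j$ is the number of bins in that block.
\end{definition}

\begin{lemma}\label{lem:rounding}
Suppose $x\in[0,1]^I$ has load at most $\rho$ in each of $d$ frames, where $\rho\geq1$. Then the support of $x$ contains a set of profit at least $(1-(d+4)\mu)\,p\cdot x/\rho$ that is feasible for all of them.
\end{lemma}

All our algorithms follow the same outline. They try every choice of one frame per MKC and generate a list of \emph{candidates} $T\in\II$. Theorem~1.1 of~\cite{FKS21} gives a randomized PTAS for modular $d$-MKCP with fixed $d$ and no additional constraint. We run it with accuracy $\mu$ on the items of each candidate and return the best solution. This solution is in $\II$, since $\II$ is closed under taking subsets. By Lemma~\ref{lem:rounding}, the expected profit is at least $(1-O(\mu))\,p\cdot x/\rho$ whenever some candidate contains the support of a vector $x$ of load at most $\rho$ in $d$ frames, one per MKC. The algorithm does not need to find $x$.

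For the analysis, assume $\OPT>0$. Apply Lemma~\ref{lem:frames} to an optimal solution in each MKC, and intersect the resulting subsets. This fixes $d$ frames and a set $S\in\II$, packed in all of them, with $p(S)\geq(1-2d\mu)\OPT$. Number the blocks of all these frames by $1,\dots,\ell$, and let $S_j$ be the set of items of $S$ packed in block $j$. When a block is fixed, $M$ denotes its number of bins and $W$ their capacity.

\begin{proof}[Proof of part 1 of Theorem~\ref{thm:qptas}]
Fix a block $j$. Sort the heavy items of $S_j$ by non-increasing weight and cut them into groups of $\lceil\mu M\rceil$ items, the last possibly smaller. There are at most $\mu^{-2}$ groups. Guess the largest weight in each group, and call these weights pivots. Round each heavy weight up to the nearest pivot, and bar from the block any heavy item that exceeds all pivots. Round light weights up to multiples of $\mu W/n$.

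The \emph{signature} of a set in the block lists its number of heavy items for each pivot, and its total rounded light weight. The rounded heavy items of each group can take the places of the previous group, and those of the first group can take $\lceil\mu M\rceil$ new bins. Rounding the light items adds at most $\mu W$ in total. Therefore the indicator vector of any set with the signature of $S_j$ fits $(1+2\mu)M$ bins.

The joint signature of all blocks is additive over items and has $n^{O(\ell)}$ possible values. For each value we find a most profitable $T\in\II$ that attains it under some assignment of each item to one block per frame. This is a dynamic program indexed by signatures. For bundles, it goes through the classes, extends the current table item by item for each bundle separately, and takes the entrywise best of the resulting tables. For intervals, it goes through the items by right endpoint, as in weighted interval scheduling.

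All the sets found, over the $n^{O(\ell)}$ guesses, are candidates. One of them has profit at least $p(S)$ and load at most $1+2\mu$ in every frame. Since $\ell=O(\min\{q,\log m\})$, the claim follows for small enough $\mu$.
\end{proof}

\section{Matching a Profile}\label{sec:profile}

The following lemma is the main algorithmic tool. Here $\|\cdot\|$ is the Euclidean norm, and all inputs are rational.

\begin{lemma}\label{lem:vector}
Fix $\delta>0$. Let $Y=Y_1+\dots+Y_s$, where each $Y_i\subseteq[0,1]^N$ is a non-empty union of explicitly given polytopes. Let $\bA$ be a non-negative $D\times N$ matrix, $z\in\mathbb{Q}^D$ and $c\in\mathbb{Q}^N$. In time $2^{O(D)}$ times a polynomial in the input size, we can find $y\in Y$ such that
\[
\|\bA y-z\|^2+c\cdot y\;\leq\;\|\bA y^*-z\|^2+c\cdot y^*+\delta D
\]
for every $y^*\in Y$ with $\bA y^*\in[0,1]^D$.
\end{lemma}

\begin{proof}
Let $\alpha=\delta/11$, and fix $y^*=\sum_iy^*_i$ with $y^*_i\in Y_i$. The algorithm will not depend on $y^*$. For $J\subseteq[s]$, let $y^*_J=\sum_{i\in J}y^*_i$ and $v_J=\bA y^*_J$. The \emph{mass} of $J$ is $\sigma(J)=\|v_J\|_1$. Mass is additive, and $\sigma([s])\leq D$. For $\lambda\in\mathbb{R}^D$ define
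\[
\Phi_\lambda(y)=\|\bA y\|^2+2\lambda\cdot\bA y+c\cdot y,\qquad\text{so that}\qquad
\Phi_\lambda(y+y')=\Phi_\lambda(y)+\Phi_{\lambda+\bA y}(y').
\]
A \emph{procedure for $J$ with error $e$} receives any $\lambda$ and returns $y\in\sum_{i\in J}Y_i$ with $\Phi_\lambda(y)\leq\Phi_\lambda(y^*_J)+e$. It suffices to give a procedure for $[s]$ with error $\delta D$ and to run it with $\lambda=-z$. Whenever we guess, we try all options and keep the outcome with the smallest $\Phi_\lambda$.

\emph{Single indices.} Round the coefficients of the linear part of $\Phi_\lambda$ to multiples of $\alpha/(sN)$. Minimize the result over each polytope of $Y_i$ by convex quadratic programming, which takes polynomial time~\cite{KTK80}. The error is at most $\alpha/s$. Because of the rounding, the encoding length of the output depends on $\lambda$ and $c$ only through the logarithms of their magnitudes. Hence encoding lengths stay polynomial over a sequence of calls.

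\emph{Merging.} Let $J_1,J_2$ be disjoint sets that have procedures with errors $e_1,e_2$. Suppose we know a vector $b$ with $v_{J_2}\leq b\leq v_{J_2}+\theta\one$. Run the first procedure with $\lambda+b$ to get $y_1$, and then the second with $\lambda+\bA y_1$ to get $y_2$. Since $\bA y_1\geq0$,
\begin{align*}
\Phi_\lambda(y_1+y_2)&\leq\Phi_\lambda(y_1+y^*_{J_2})+e_2
=\Phi_\lambda(y^*_{J_2})+\Phi_{\lambda+v_{J_2}}(y_1)+e_2\\
&\leq\Phi_\lambda(y^*_{J_2})+\Phi_{\lambda+b}(y_1)+e_2
\leq\Phi_\lambda(y^*_{J_2})+\Phi_{\lambda+b}(y^*_{J_1})+e_1+e_2\\
&\leq\Phi_\lambda(y^*_{J_1\cup J_2})+e_1+e_2+2\theta\,\sigma(J_1).
\end{align*}
So merging adds at most $2\theta\sigma(J_1)$ to the error.

\emph{Simple sets.} Call $J$ \emph{simple} if it is empty, or if removing some index leaves mass at most $\alpha$. Guess this index, put it first, and order the other indices arbitrarily. Merge each index with the set of later indices, using $b=\alpha\one$ and $\theta=\alpha$. This is a polynomial-time procedure with error $2\alpha\sigma(J)+\alpha|J|/s$.

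Hash $[s]$ into $H=\lceil D^2/\alpha^2\rceil$ buckets, using a universal family of polynomial size. Consider the sum of $\sigma(i)\sigma(i')$ over ordered pairs $i\neq i'$ that share a bucket. Its expectation is at most $D^2/H$, so we may guess a hash function for which it is at most $\alpha^2$. A bucket of mass $a$ whose largest index has mass $a'$ contributes at least $a^2-aa'\geq(a-a')^2$ to the sum. Hence every bucket is simple.

\emph{Recursion.} A \emph{range} is a union of consecutive buckets. At depth $k\geq0$ we handle a range $J$ of mass at most $2^{-k}D$. If $J$ is empty or $2^{-k}D\leq\alpha$, then $J$ is simple. Otherwise, guess a bucket $J_0\subseteq J$ such that the ranges $J_-$ before it and $J_+$ after it both have mass at most $2^{-k-1}D$. These two ranges are handled at depth $k+1$. Merge $J_0$ with $J_+$, and then $J_-$ with $J_0\cup J_+$, using $\theta_k=\alpha2^{-\lfloor k/2\rfloor}$. This adds error at most $2\theta_k\sigma(J)$. Each of the two vectors $b$ is guessed in the form $\theta_k(a+\one)$, where $a\in\mathbb{Z}_{\geq0}^D$ and
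\[
\|a\|_1\leq2^{-k}D/\theta_k\leq2^{-k/2}D/\alpha .
\]

Under correct guesses, the ranges at each depth are disjoint, and the simple sets reached partition $[s]$. The total error is therefore at most $2\alpha D+\alpha+2D\sum_k\theta_k\leq11\alpha D$.

By the entropy bound $\binom{u+v}{u}\leq4^{\sqrt{uv}}$, there are at most $G_k=4^{2^{-k/4}D/\sqrt\alpha}$ choices of $a$ at depth $k$. A call at that depth thus makes at most $3HG_k^2$ further calls. There are $O(\log(2D))$ depths and $\sum_k\log G_k=O(D)$, so the total number of calls is $2^{O(D)}$.
\end{proof}

We apply the lemma with each block weighted by its profit. Guess $P$ with $p(S)\leq P\leq2p(S)$ among the numbers $2^ap(i)$, where $i\in I$ and $0\leq a\leq\lceil\log_2|I|\rceil$. Also guess the integers $k_j=\lfloor\ell\,p(S_j)/P\rfloor+1$. Their sum is at most $(d+1)\ell$, so there are $2^{O(\ell)}\leq m^{O(1)}$ choices. Set $\pi_j=k_jP/\ell$. Then
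\begin{equation}\label{eq:pi}
\pi_j\geq p(S_j),\qquad \sum_j\pi_j\leq(d+1)P,\qquad P\leq2\,\OPT.
\end{equation}
A \emph{statistic} is a linear function on $\mathbb{R}^N$ with non-negative coefficients. Suppose each block has a non-empty list of $O(1)$ statistics. Their values at a point form its \emph{profile}. Relative to a point $y^*$, the \emph{deviation} of $y$ in block $j$ is $e_j(y)=\sum_a|a(y)-a(y^*)|$, where $a$ ranges over the statistics of block $j$.

\begin{lemma}\label{lem:profile}
Let $Y\subseteq[0,1]^N$ be as in Lemma~\ref{lem:vector}, and let $Z\subseteq[0,1]^N$ be a projection of an explicitly given non-empty polytope. Assume that $Y$, $Z$ and the statistics have descriptions of size $n^{O(1)}$. In polynomial time we can compute a list of distributions on $Y$, each with support of polynomial size, with the following property. For every $y^*\in Y\cap Z$ at which all statistics are at most $1$, one of the distributions satisfies
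\[
\sum_j\pi_j\,\E[e_j(y)]\leq\mu^3P\qquad\text{and}\qquad\|\E[y]-y'\|_1\leq\mu^3\ \text{ for some }y'\in Z .
\]
\end{lemma}

\begin{proof}
Let the rows of $\bA$ be the statistics, with those of block $j$ repeated $k_j$ times. There are $D=O(\ell)=O(\log m)$ rows, and $\sum_j\pi_je_j(y)=\frac P\ell\|\bA y-\bA y^*\|_1$. Choose a constant $\delta\leq1$ with $3\sqrt\delta D/\ell\leq\mu^3$. We build one distribution for each $z\in[0,1]^D$ whose entries are multiples of $\delta$. Consider such a $z$ with $\|\bA y^*-z\|_\infty\leq\delta$.

Let $\gamma=\delta D/N$, $T=3N^2\mu^{-6}$ and $r_0=0$. For $t=1,\dots,T$, let $y'_t$ be a vertex of $Z$ maximizing $r_{t-1}\cdot y'_t$. Let $y_t$ be the output of Lemma~\ref{lem:vector} for $c=2\gamma r_{t-1}$, and set $r_t=r_{t-1}+y_t-y'_t$. Since $r_{t-1}\cdot y^*\leq r_{t-1}\cdot y'_t$,
\[
\|\bA y_t-z\|^2+2\gamma\,r_{t-1}\cdot(y_t-y'_t)\leq\delta^2D+\delta D\leq2\delta D .
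\]
Together with $\|y_t-y'_t\|^2\leq N$, this gives $\|\bA y_t-z\|^2+\gamma(\|r_t\|^2-\|r_{t-1}\|^2)\leq3\delta D$.

Let $y$ be uniform on $y_1,\dots,y_T$, and let $y'$ be the average of the $y'_t$. Summing over $t$ yields $\E\|\bA y-z\|^2\leq3\delta D$ and $\|r_T\|^2\leq3NT$. By Cauchy--Schwarz,
\[
\E\|\bA y-\bA y^*\|_1\leq(\sqrt{3\delta}+\delta)D\leq\mu^3\ell,\qquad
\|\E[y]-y'\|_1=\frac{\|r_T\|_1}{T}\leq N\sqrt{3/T}=\mu^3 .\qedhere
\]
\end{proof}

\section{Approximation Algorithms}\label{sec:alg}

In this section $\II$ is a bundle constraint. In both algorithms, every coordinate of $y$ belongs to one bundle, and each bundle has a polytope supported on its own coordinates. The set $Y_i$ is the union of these polytopes over the bundles of the $i$-th class. The items used by a point of $Y$ therefore form a set in $\II$, which we call the candidate of that point. In a block of capacity $0$, statistics that measure weight are taken to be $0$.

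\begin{lemma}\label{lem:twothirds}
For any fixed $d$ there is a randomized polynomial-time $(2/3-O(\mu))$-approximation.
\end{lemma}

\begin{proof}
There is a coordinate $y^j_i$ for each block $j$ and each item $i$ that is light or heavy for it. The polytope of a bundle requires $y\geq0$. It also requires, for each item $i$, that the sum of $y^j_i$ over the blocks of a frame is the same number $x_i\leq1$ in all frames. The packings of $S$ give a point $y^*\in Y$.

In block $j$, round the heavy weights up to multiples of $\mu^2W$. The statistics of the block are:
\begin{itemize}
\item for each rounded weight, $\mu/M$ times the $y^j$-mass of the heavy items of that weight;
\item the weight of the light items in $y^j$, divided by $MW$;
\item the profit $p\cdot y^j$, divided by $\pi_j$.
\end{itemize}
All of them are at most $1$ at $y^*$. Apply Lemma~\ref{lem:profile} with $Z=[0,1]^N$, and take the candidates of all points in the supports. One such point $y$ has $\sum_j\pi_je_j(y)\leq\mu^3P$.

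Call block $j$ \emph{good} if $e_j(y)\leq\mu^2$. We claim that $y^j$ then fits $(3/2+2\mu)M$ bins. Consider the packing of the heavy items of $S_j$. Rounding adds at most $\mu W$ to each bin. From each bin with at least two heavy items, evict the lightest one. What remains in the bin fits with its rounded weights. The evicted item has rounded weight at most $W/2$, as $W/2$ is a multiple of $\mu^2W$. Thus the rounded heavy items of $S_j$ pack into $M+\lceil M/2\rceil\leq(3/2+\mu)M$ bins.

View these rounded items as slots. Apart from a mass of at most $\mu M$, the heavy mass of $y^j$ can be spread over slots of the same rounded weight, with at most one unit per slot. Filling the slots independently at random according to this spread gives a combination of configurations. The remaining mass uses bins of its own. Finally, the weight of $y^j$ is at most $(1+2\mu+\mu^2)MW\leq\frac32MW$. This proves the claim.

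Let $x'_i$ be the minimum, over the frames, of the sum of $y^j_i$ over the good blocks of the frame. Then $x'$ has load at most $3/2+2\mu$ in every frame. The profit statistics give $p\cdot x\geq p(S)-\mu^3P$. The blocks that are not good have total $\pi_j$ at most $\mu P$. Hence
\[
p\cdot x'\geq p\cdot x-\sum_{j\text{ not good}}\pi_j(1+e_j(y))\geq p(S)-3\mu P\geq(1-O(\mu))\OPT .
\]
Lemma~\ref{lem:rounding} completes the proof.
\end{proof}

The improvement for $d=1$ uses an elementary averaging over cyclic shifts.

\begin{lemma}\label{lem:shift}
Let $X_1,\dots,X_r$ be jointly distributed random variables whose sum is always at most $W$. Then independent random variables with the same marginals have sum at most $W$ with probability at least $1/r$.
\end{lemma}

\begin{proof}
Form a matrix whose rows are $r$ independent copies of $(X_1,\dots,X_r)$. Each of its $r$ cyclic diagonals consists of independent variables with the given marginals. The entries of the matrix sum to at most $rW$, so some diagonal always has sum at most $W$.
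\end{proof}

\begin{lemma}\label{lem:fivesixths}
For $d=1$ there is a randomized polynomial-time $(5/6-O(\mu))$-approximation.
\end{lemma}

\begin{proof}
\emph{Colors.} In the packing of $S$, divide the heavy items of each bin into \emph{parts} according to their classes. A part lies in a single bundle, and a bin has fewer than $1/\mu$ parts. Color the classes with $\mu^{-3}$ colors using a universal hash family. A given bin has two parts of the same color with probability at most $\mu$. So we may guess a coloring for which such bins hold profit at most $\mu p(S)$. Remove their contents from $S$. We still have $p(S)\geq(1-O(\mu))\OPT$ and~\eqref{eq:pi}.

\emph{Types.} Fix a block $j$ and write $\pi=\pi_j$. A bin is \emph{rich} if its heavy items have profit more than $\pi/(\mu^2M)$. There are at most $\mu^2M$ rich bins. The light items of $S_j$ and the heavy items in rich bins are called \emph{loose}. At most $\mu M$ heavy items are loose.

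Consider a bin that is not rich and has parts $Q_1,\dots,Q_r$, where $r\geq1$ and $Q_1$ is a lightest part. Its \emph{type} is $\tau=(h_k,u_k,\theta_k)_{k=1}^r$. Here $h_k$ is the color of $Q_k$, $u_k$ is its weight rounded up to a multiple of $\mu^2W$, and $\theta_k$ is its profit rounded down to a multiple of $\mu^2\pi/M$. The colors $h_k$ are distinct, $r<1/\mu$ and $u_1\leq W$. Moreover,
\begin{equation}\label{eq:type}
u_2+\dots+u_r\leq W,\qquad\theta_\tau:=\theta_1+\dots+\theta_r\leq\frac{\pi}{\mu^2M},
\end{equation}
where the first inequality holds because $w(Q_1)>\mu W$. The algorithm considers all sequences with these properties, of which there are $O(1)$ per block. Let $n_\tau$ be the number of bins of type $\tau$.

A set $Q$ is \emph{eligible} for $(\tau,k)$ if it is a non-empty set of heavy items from one bundle of color $h_k$, with $w(Q)\leq u_k$ and $p(Q)\geq\theta_k$. For $k=1$ we also require $w(Q)\leq W/r$. A \emph{tuple} of type $\tau$ consists of one eligible set for each $k$. It is \emph{fitting} if its total weight is at most $W$. There are polynomially many tuples, and every bin of type $\tau$ yields a fitting one.

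\emph{The algorithm.} For each block there is a coordinate $y_{\tau,k}(Q)$ for each $Q$ eligible for $(\tau,k)$, and a loose coordinate for each light or heavy item. The polytope of a bundle requires $y\geq0$, and that the coordinates involving any one item sum to at most $1$ over all blocks. Let $Z$ be the set of $y\in[0,1]^N$ such that, for each block and type, $y_{\tau,1},\dots,y_{\tau,r}$ are the marginals of a non-negative measure on fitting tuples. The packing of $S$ gives a point $y^*\in Y\cap Z$.

Write $s_{\tau,k}=\sum_Qy_{\tau,k}(Q)$, which equals $n_\tau$ at $y^*$. Each $s_{\tau,k}/M$ is a statistic of the block. There are three more statistics for each color, computed from the loose coordinates of that color: the heavy mass divided by $M$, the light weight divided by $MW$, and the profit divided by $\pi$. All statistics are at most $1$ at $y^*$.

Apply Lemma~\ref{lem:profile}, and replace each distribution by the product of its marginals on the colors. The result is a distribution on $Y$. Its support has polynomial size, since the number of colors is constant. We take the candidates of all points in these supports. The replacement preserves $\E[y]$. It also preserves $\E[e_j(y)]$, because each statistic depends on one color only. From now on, $y$ is drawn from a product distribution satisfying the conclusion of Lemma~\ref{lem:profile}, and $y'\in Z$ is the point given there.

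\emph{A fractional solution.} We define a vector $x$ from $y$, block by block. For a type $\tau$ with $n_\tau>0$, let $\nu_k=y_{\tau,k}/\max\{s_{\tau,k},n_\tau\}$, a measure of mass at most $1$. Add the items of each tuple $\bar Q=(Q_1,\dots,Q_r)$ of type $\tau$ to $x$ with coefficient
\[
n_\tau\,g(\bar Q)\prod_{k=1}^r\nu_k(Q_k),\qquad\text{where}\quad
g(\bar Q)=\begin{cases}1&\text{if $\bar Q$ is fitting,}\\ \frac r{r+1}&\text{otherwise.}\end{cases}
\]
If $e_j(y)\leq\mu$, also add the loose coordinates of the block. No coordinate of $y$ is used beyond its value. Hence $x\in[0,1]^I$, and its support lies in the candidate of $y$.

A fitting tuple needs one bin. Any other tuple needs at most $1+1/r$ bins: by~\eqref{eq:type} the sets $Q_2,\dots,Q_r$ form a configuration, and so do $r$ copies of $Q_1$. Thus type $\tau$ uses at most $n_\tau$ bins, and the loose heavy items use at most $2\mu M$. The weight of the tuples exceeds that of the non-loose items of $S_j$ by at most $\mu MW$. The light weight exceeds that of $S_j$ by at most $\mu MW$, and the loose heavy weight is at most $2\mu MW$. So $x$ always has load at most $1+4\mu$.

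\emph{Expected profit.} Fix a type $\tau$ with $n_\tau>0$. Since $y'\in Z$, we can write $y'_{\tau,k}=n'\kappa_k$, where $n'\geq0$ and $\kappa_1,\dots,\kappa_r$ are the marginals of a probability distribution on fitting tuples. Let
\[
\Delta_{\tau,k}=\E|s_{\tau,k}-n_\tau|+\|\E[y_{\tau,k}]-y'_{\tau,k}\|_1 .
\]
Then $|n'-n_\tau|\leq\Delta_{\tau,k}$. Since $\|n_\tau\nu_k-y_{\tau,k}\|_1\leq|s_{\tau,k}-n_\tau|$, we also have $\|n_\tau\E[\nu_k]-n'\kappa_k\|_1\leq\Delta_{\tau,k}$. Consequently
\begin{equation}\label{eq:close}
n_\tau\|\E[\nu_k]-\kappa_k\|_1\leq2\Delta_{\tau,k}.
\end{equation}
By Lemma~\ref{lem:shift},
\begin{equation}\label{eq:fivesixths}
\sum_{\bar Q}g(\bar Q)\prod_k\kappa_k(Q_k)\geq1-\left(1-\frac1r\right)\frac1{r+1}\geq\frac56 .
\end{equation}
The last inequality is equivalent to $(r-2)(r-3)\geq0$, which holds for every integer $r$.

The measures $\nu_1,\dots,\nu_r$ depend on distinct colors, so they are independent. The tuples of type $\tau$ therefore contribute an expected profit of at least
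\[
\theta_\tau n_\tau\sum_{\bar Q}g(\bar Q)\prod_k\E[\nu_k(Q_k)]\;\geq\;\frac56\,\theta_\tau n_\tau-2\theta_\tau\sum_k\Delta_{\tau,k}.
\]
Here we replaced $\E[\nu_k]$ by $\kappa_k$ one factor at a time, using \eqref{eq:close}, \eqref{eq:fivesixths} and the fact that all factors have mass at most $1$.

We now sum over the types of the block. The sum $\sum_\tau\theta_\tau n_\tau$ is at least the profit of the non-loose items of $S_j$ minus $\mu\pi$. By~\eqref{eq:type},
\[
\sum_{\tau,k}\theta_\tau\Delta_{\tau,k}\leq\frac{\pi}{\mu^2M}\left(M\,\E[e_j(y)]+\mu^3\right)\leq\pi\left(\mu^{-2}\E[e_j(y)]+\mu\right).
\]
The loose coordinates contribute at least the profit of the loose items of $S_j$ minus $\pi e_j(y)/\mu$, whether or not they were added. Summing over the blocks and using~\eqref{eq:pi},
\[
\E[p\cdot x]\geq\frac56p(S)-\sum_j\pi_j\left(3\mu+3\mu^{-2}\E[e_j(y)]\right)\geq\frac56p(S)-9\mu P .
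\]
Some point in the support attains this bound, and Lemma~\ref{lem:rounding} applies to its vector $x$.
\end{proof}

Taking $\mu$ small enough in Lemmas~\ref{lem:twothirds} and~\ref{lem:fivesixths} proves part~1 of Theorem~\ref{thm:main}.

\begin{thebibliography}{99}\small
\bibitem{AIM14} S.~Aaronson, R.~Impagliazzo and D.~Moshkovitz. AM with multiple Merlins. CCC 2014.
\bibitem{BMV24} M.~Bafna, D.~Minzer and N.~Vyas, with an appendix by Z.~Yun. Quasi-linear size PCPs with small soundness from HDX. arXiv:2407.12762; STOC 2025.
\bibitem{Bl56} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 1956.
\bibitem{BKW15} M.~Braverman, Y.~K.~Ko and O.~Weinstein. Approximating the best Nash equilibrium in $n^{o(\log n)}$-time breaks the Exponential Time Hypothesis. SODA 2015.
\bibitem{CK05} C.~Chekuri and S.~Khanna. A polynomial time approximation scheme for the multiple knapsack problem. \emph{SIAM J. Comput.}, 2005.
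\bibitem{CP05} C.~Chekuri and M.~P\'al. A recursive greedy algorithm for walks in directed graphs. FOCS 2005.
\bibitem{CZ18} L.~Chen and G.~Zhang. Packing groups of items into multiple knapsacks. \emph{ACM Trans. Algorithms}, 2018.
\bibitem{DKS22} I.~Doron-Arad, A.~Kulik and H.~Shachnai. An EPTAS for budgeted matroid independent set. arXiv:2209.04654.
\bibitem{DKS23} I.~Doron-Arad, A.~Kulik and H.~Shachnai. An EPTAS for cardinality constrained multiple knapsack via iterative randomized rounding. arXiv:2308.12622.
\bibitem{DS23} I.~Doron-Arad and H.~Shachnai. Tight bounds for budgeted maximum weight independent set in bipartite and perfect graphs. arXiv:2307.08592.
\bibitem{FKNRS20} Y.~Fairstein, A.~Kulik, J.~Naor, D.~Raz and H.~Shachnai. An almost optimal approximation algorithm for monotone submodular multiple knapsack. arXiv:2004.12224.
\bibitem{FKS21} Y.~Fairstein, A.~Kulik and H.~Shachnai. Modular and submodular optimization with multiple knapsack constraints via fractional grouping. arXiv:2007.10470; ESA 2021.
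\bibitem{FL81} W.~Fernandez de la Vega and G.~S.~Lueker. Bin packing can be solved within $1+\eps$ in linear time. \emph{Combinatorica}, 1981.
\bibitem{GR19} F.~Gurski and C.~Rehs. Solutions for the knapsack problem with conflict and forcing graphs of bounded clique-width. \emph{Math. Methods Oper. Res.}, 2019.
\bibitem{GLRSW24} V.~Guruswami, B.~Lin, X.~Ren, Y.~Sun and K.~Wu. Almost optimal time lower bound for approximating parameterized Clique, CSP, and more, under ETH. arXiv:2404.08870.
\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 2001.
\bibitem{Ja10} K.~Jansen. Parameterized approximation scheme for the multiple knapsack problem. \emph{SIAM J. Comput.}, 2010.
\bibitem{KTK80} M.~K.~Kozlov, S.~P.~Tarasov and L.~G.~Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Comput. Math. Math. Phys.}, 1980.
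\bibitem{KS10} A.~Kulik and H.~Shachnai. There is no EPTAS for two-dimensional knapsack. \emph{Inf. Process. Lett.}, 2010.
\bibitem{Ma20} P.~Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). arXiv:1910.11850; SODA 2020.
\bibitem{PS09} U.~Pferschy and J.~Schauer. The knapsack problem with conflict graphs. \emph{J. Graph Algorithms Appl.}, 2009.
\end{thebibliography}

\appendix

\section{Games with Few Bunches}\label{app:games}

This section proves Lemma~\ref{lem:games}. A Label Cover instance is a bipartite graph in which each edge carries a projection from the labels of its left endpoint to those of its right endpoint. An edge is satisfied if the left label projects to the right label. We use two known results.

\begin{thm}[{\cite[Theorem 1.2]{BMV24}}]\label{thm:bmv}
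For any $\delta>0$ there are a constant $C$ and a polynomial-time reduction from 3-SAT formulas of size $s$ to Label Cover instances of size at most $s(\log s)^C$, with alphabets of size $O_\delta(1)$. Satisfiable formulas yield value $1$, and unsatisfiable formulas yield value at most $\delta$.
\end{thm}

A labeling of the left side \emph{weakly agrees} on a right vertex if two distinct neighbors of that vertex project to the same label.

\begin{thm}[{\cite[Theorem 9]{Ma20}}]\label{thm:man}
Assume Gap-ETH, and fix $t\geq2$, $\delta>0$ and a function $g$. Consider Label Cover instances of size $N$ with $k$ left vertices and right degree $t$. No $g(k)N^{o(k)}$-time algorithm distinguishes instances of value $1$ from those in which every left labeling weakly agrees on less than a $\delta$ fraction of the right vertices.
\end{thm}

\begin{proof}[Proof of Lemma~\ref{lem:games}]
In each construction, the values taken by the maps of a bunch are numbered by consecutive integers. In each, a labeling satisfying the Label Cover instance directly gives a labeling satisfying the game, so we only discuss soundness and size. For parts~1 and~2, let $\Psi$ be the instance given by Theorem~\ref{thm:bmv} for $\delta=\eta/4$. Let $N\leq s^{1+o(1)}$ be its size and $\Sigma$ its left alphabet.

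\emph{Part 1.} Split the right vertices into at most $\lceil\sqrt N\rceil$ groups of size $O(\sqrt N)$. The groups form $V$, and a label of a group is a labeling of its members. Let $t=\lceil4|\Sigma|/\eta^2\rceil$. For each left vertex $u$ of degree $\Delta_u\geq1$, and each sequence $(e_1,\dots,e_t)$ of edges at $u$, put $\lceil N^t/\Delta_u^{t-1}\rceil$ identical vertices into $U$. A label of such a vertex is a tuple $(a,\beta_1,\dots,\beta_t)$. Here $a\in\Sigma$, and $\beta_i$ is a labeling of the group containing the right endpoint of $e_i$, such that $a$ and $\beta_i$ satisfy $e_i$. The vertex has $t$ edges. The $i$-th edge leads to that group and tests whether its label is $\beta_i$. The edges at each group form a bunch. The game has size $2^{O(\sqrt N)}$.

Suppose $\Psi$ has value at most $\delta$, and fix a labeling of $V$. Let $f_u(a)$ be the fraction of the edges of $\Psi$ at $u$ that are satisfied when $u$ gets label $a$. Let $\hat f(a)$ be the corresponding fraction in a uniformly random sequence $(e_1,\dots,e_t)$. It has mean $f_u(a)$ and variance at most $1/t$, so
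\[
\E\Big[\max_a\hat f(a)\Big]\leq\max_af_u(a)+\sqrt{|\Sigma|/t}.
\]
At a vertex of $U$, the fraction of satisfied edges is at most the value of $\max_a\hat f(a)$ for its sequence. The number of vertices created for $u$ is between $\Delta_uN^t$ and $2\Delta_uN^t$. The degree-weighted average of $\max_af_u(a)$ is at most $\delta$. Hence $\val(\Gamma)\leq2\delta+\sqrt{|\Sigma|/t}\leq\eta$.

\emph{Part 2.} Split each side of $\Psi$ into at most $\lceil N^{1/3}\rceil$ groups of size $O(N^{2/3})$. The groups are the vertices of the game, labeled by labelings of their members. If $c\geq1$ edges of $\Psi$ join two groups, connect the groups by a bunch of $c$ identical edges. The map $\varphi$ lists the $c$ projected labels, and $\psi$ lists the labels of the $c$ right endpoints. The game is rigid, has $O(N^{2/3})$ bunches and has size $2^{O(N^{2/3})}$. A bunch is satisfied only if all $c$ edges of $\Psi$ are, so the value does not increase.

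\emph{Part 3.} Take an instance from Theorem~\ref{thm:man} with $\delta=\eta/4$ and $t\geq2/\eta$, and let $R$ be its number of right vertices. Its $k$ left vertices, with their label sets, form $V$. For a $t$-subset $X\subseteq V$, let $c_X$ be the number of right vertices with neighborhood $X$. Put $\lfloor2k^tc_X/R\rfloor$ identical vertices into $U$. Their labels are the labelings of $X$ under which all $t$ projections coincide at each of these $c_X$ right vertices. If there is no such labeling, the instance is not satisfiable and we are done. Each new vertex has an edge to each $v\in X$, testing whether the two labels of $v$ are equal. The edges at $v$ form a bunch.

We have $k^t\leq|U|\leq2k^t$ and $|\Gamma|\leq N^{O(t)}$. If two edges at a vertex created for $X$ are satisfied, then the labeling of $V$ weakly agrees on all $c_X$ right vertices. In the soundness case this happens for at most $2k^t\delta\leq2\delta|U|$ vertices. Thus $\val(\Gamma)\leq2\delta+1/t\leq\eta$.
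\end{proof}

\section{Interval Constraints}\label{app:interval}

We use the following result on constraint satisfaction problems of arity two (2-CSPs).

\begin{thm}[{\cite[Theorem 1.2]{GLRSW24}}]\label{thm:pih}
Under ETH there is $\eta_0>0$ with the following property. Given a satisfiable 2-CSP with $k$ variables, $O(k)$ constraints and alphabet size $A$, one cannot find an assignment satisfying a $1-\eta_0$ fraction of the constraints in time $g(k)A^{O(k^{1-\zeta})}$, for any $0<\zeta<1$ and computable $g$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
Let the alphabet be $\{0,\dots,A-1\}$ and let $E$ be the set of constraints. For a constraint $e$ on variables $x,x'$, add a variable $z_e$. Its possible values are the numbers $Aa+a'$ for the pairs $(a,a')$ allowed by $e$.

\emph{Weights and profits.} Let $K=\lceil4000/\eta_0\rceil$. Create a level for each constraint $e$ and each sign $\sigma\in\{1,-1\}$, and number the levels $1,\dots,2|E|$. Level $j$ has $K^j$ bins of capacity $19\cdot4^{-j}$. It has three families of items, owned by $x$, $x'$ and $z_e$. A family contains $K^j$ items for each value $a$ of its owner:
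\[
\begin{array}{c|ccc}
\text{owner}&x&x'&z_e\\ \hline
4^j\cdot\text{weight}&5+\sigma Aa/(4A^2)&6+\sigma a/(4A^2)&8-\sigma a/(4A^2)\\
K^j\cdot\text{profit}&5&6&8
\end{array}
\]
All perturbations are smaller than $1/4$ in absolute value. A family is \emph{rising} if its weights increase with $a$, and \emph{falling} otherwise. Each variable also has a \emph{selector} item for each of its values. A selector has weight $0$. Its profit is the number of constraints involving the variable, taken to be $1$ for $z_e$.

\emph{Intervals.} Each variable has its own portion of the line, which we describe in local coordinates. The selector of value $a$ is the interval $[a+1,A^2+a+1]$. The other items of the variable are short, pairwise disjoint intervals. Those of value $a$ lie in $(a,a+1)$ if their family is falling, and in $(A^2+a+1,A^2+a+2)$ if it is rising. Any two selectors of a variable intersect. The selector of value $a$ leaves available exactly the falling items of value at most $a$ and the rising items of value at least $a$. Thus, in each family of the variable, the lightest available items are those of value $a$.

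\emph{Analysis.} A satisfying assignment gives a solution of profit $41|E|$. Indeed, take the selectors and the items of the assigned values, and put one item of each family in every bin. Each constraint earns $19$ from each of its two levels and $3$ from the selectors.

Conversely, consider any solution, and read an assignment from its selectors. Variables without a selector get arbitrary values. An item of level $j$ weighs more than $19\cdot4^{-j-1}$, so it fits in no bin of a higher level. Its ratio of profit to weight is at most $2(4/K)^j$. As in~\eqref{eq:misplaced}, the items packed in bins of a level lower than their own have total profit at most $2|E|\cdot152/K$.

A bin of level $j$ holds at most three items of level $j$. Their profit is therefore at most $19K^{-j}$, and it is at most $18K^{-j}$ unless there is one item from each family. Apart from the items just bounded, a constraint thus earns at most $41$. It earns more than $40$ only if all three of its selectors are taken and both of its levels have a bin with one item from each family. In that case the selected values $a,a',c$ of $x,x',z_e$ satisfy $\sigma(Aa+a'-c)\leq0$ for both signs. Hence $c=Aa+a'$, and the constraint is satisfied.

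So if a fraction $\phi$ of the constraints is violated, the profit is at most $(41-\phi+304/K)|E|$. For $\eps_0=\eta_0/100$, a $(1-\eps_0)$-approximation gives $\E[\phi]\leq41\eps_0+304/K\leq\eta_0/2$. Hence $\phi\leq\eta_0$ with probability at least $1/2$, which repetition amplifies. The instance has $m\leq2^{O(k)}$ and $n\leq2^{O(k)}A^{O(1)}$, even when scaled and written in unary. A running time of $n^{O((\log m)^{1-\zeta})}$ would therefore contradict Theorem~\ref{thm:pih}.
\end{proof}

\section{Large Blocks: Omitted Proofs}\label{app:blocks}

\begin{proof}[Proof of Lemma~\ref{lem:frames}]
Sort the bins by non-increasing capacity. We append bins of capacity $0$ as needed, which does not change the feasible sets. A frame is determined by the following choices.

First choose $s\in\{0,\dots,1/\mu-1\}$, and call the first $sL$ bins the \emph{head}. Cut the other bins into consecutive groups $B_0,B_1,\dots$ with $|B_0|=L$ and $|B_{j+1}|=\lfloor(1+\mu)|B_j|\rfloor\geq(1+\mu/2)|B_j|$. There are $O(\log m)$ groups. Lower the capacities in each group to their minimum, and unite groups of equal capacity into blocks. There are at most $q+1$ such blocks.

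Next, for each head bin $b$, choose a set $G_b$ of at most $L/\mu$ items with $w(G_b)\leq W(b)$. Replace $b$ by a block of $L$ bins of capacity $(W(b)-w(G_b))/L$. Finally, set the weights of the items in $\bigcup_bG_b$ to $0$.

There are polynomially many choices, and Property~1 holds. For Property~2, move each selected item of $\bigcup_bG_b$ to a bin $b$ whose set $G_b$ contains it. Then move into each head bin the remaining contents of the $L$ bins that replaced it.

For Property~3, fix a packing of $S$. The groups $B_0$ for different $s$ are disjoint, so for some $s$ the group $B_0$ holds profit at most $\mu p(S)$. Discard its contents. For each $j\geq0$, move the contents of the $|B_j|$ most profitable bins of $B_{j+1}$ into $B_j$, and discard the rest. This respects the lowered capacities and loses at most a $\mu$ fraction of the profit outside the head.

For a head bin $b$, let $G_b$ be its $L/\mu$ most profitable items, or all of its items if there are fewer. Lay the other items consecutively on a segment of length $W(b)-w(G_b)$, and cut the segment into $L$ equal pieces. Discard the fewer than $L$ items that are cut. Each of them has at most a $\mu/L$ fraction of the profit of the bin. The total loss is at most $2\mu p(S)$.
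\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rounding}]
The argument is the fractional grouping of~\cite{FKS21}. By decreasing the vectors $y^j$, assume that $x=\sum_jy^j$ in each frame. Multiply all vectors by $(1-4\mu)/\rho$, so that $y^j$ fits $(1-4\mu)M_j$ bins. Independently for each item $i$, select it with probability $x_i$. If it is selected, send it in each frame to one block, choosing block $j$ with probability $y^j_i/x_i$.

Fix a block with parameters $M,W$ and vector $y$, and let $R$ be the set of items sent to it. Sort the heavy items by non-increasing weight. Cut them into consecutive groups $G_1,\dots,G_h$, closing a group as soon as its $y$-mass reaches $\mu M$. Each group has mass at most $\mu M+1$. The total heavy mass is at most $M/\mu$, so $h\leq\mu^{-2}+1$. Say that the block \emph{succeeds} if
\[
|R\cap G_k|\leq(\mu+\mu^3)M\ \text{ for all }k,\qquad\text{and}\qquad w(R)\leq(1-\mu)MW .
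\]
Condition on the outcome for any single item. Then $|R\cap G_k|$ has mean at most $\mu M+2$ and variance at most $M$. Also, $w(R)$ has mean at most $((1-4\mu)M+1)W$ and variance at most $MW^2$. By Chebyshev's inequality, the block fails with probability at most $\mu$ once $L$ is large enough.

Suppose the block succeeds. We show that $R$ packs into $M$ bins. In a configuration, regard each item of $G_{k-1}$ as a slot for an item of $G_k$. The combination of configurations that covers $y$ provides at least $\mu M$ slots for each $k=2,\dots,h$. These are $h-1$ linear inequalities. Hence some combination of fewer than $h$ configurations satisfies them with total coefficient at most $(1-4\mu)M$. Round its coefficients up and fill the slots. At most $\mu M+h\mu^3M\leq3\mu M$ heavy items of $R$ remain, and each gets its own bin. This uses at most $(1-\mu)M+h\leq M$ bins. Now add the light items greedily to the $M$ bins. If one of them did not fit, every bin would hold weight more than $(1-\mu)W$, contradicting the bound on $w(R)$.

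Keep the selected items whose blocks succeed in all $d$ frames. They form a set that is feasible for all frames, and a selected item is kept with probability at least $1-d\mu$. In terms of the original $x$, the expected profit is at least $(1-d\mu)(1-4\mu)\,p\cdot x/\rho$. Some outcome attains this bound.
\end{proof}

\end{document}
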